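\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Holonomic Gradient Method in Polynomial Time\\ for Pfaffian Systems of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\QED{ Q.E.D. \par \bigbreak}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
\def\diag{\operatorname{diag}}
\def\disc{\operatorname{disc}}
\def\Re{\operatorname{Re}}
\def\db{\bar\partial}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\maketitle

{\it Abstract}\/.
We give a deterministic algorithm which integrates any linear differential
system with rational function coefficients along a pole-free segment, with
backward error $2^{-p}$. Its running time is polynomial in $p$, the rank, the
degree and the bit length of the coefficients. Nothing is assumed about
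eigenvalues, normality or turning points. The algorithm rests on an exact normal
form of WKB type, which holds away from a set of points whose number is
polynomial in the rank and in the logarithm of the size of the coefficients.
We prove it by means of a harmonic metric. As an application, the normalizing
constant and the maximum likelihood estimate of the Fisher--Bingham distribution
are computed in polynomial time for all dimensions, parameters and data.
\bigbreak

\section{Introduction}
Let $Q(t)$ be an $n\times n$ matrix with entries in ${\bf Z}[i][t]$, and let
$q\in{\bf Z}[i][t]$ have no zero on $[0,1]$. We consider the problem
\begin{equation}\label{ode}
 F'(t)=A(t)F(t),\qquad A=Q/q,\qquad F(0)=F_0\in{\bf Q}(i)^n .
\end{equation}
Its {\it size} $s$ is the number of bits needed to write down all coefficients
of $Q$, $q$ and $F_0$, including those which are zero. Thus the rank $n$ may be
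a power of $s$, and the norm of $A$ may be exponential in $s$.

The holonomic gradient method (HGM) \cite{n3ost2} evaluates the normalizing
constant of a statistical model by restricting its Pfaffian system to a segment
of the parameter space and solving the resulting problem (\ref{ode}).
Koyama, Nakayama, Nishiyama and Takayama \cite{knnt} carried this out for the
Fisher--Bingham distribution on the $d$-dimensional sphere, where $n=2d+2$, and
computed maximum likelihood estimates (MLEs) up to $d=7$. Their complexity
theorem contains two terms which are not estimated: the cost of solving the
differential equation and the number of descent steps. Their two open problems
correspond to these terms. One concerns large parameters, for which the HGM does
not finish in a reasonable time, and the other is the choice of a starting point
for arbitrary data. Behind the former lies a question about the method itself.
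Once a Pfaffian system has been written down, can it be integrated in time
polynomial in its size?

The algorithms for numerical analytic continuation of holonomic functions
\cite{chud}, \cite{vdh}, \cite{mezz} are very fast with respect to the
precision, but their cost grows like a power of $\|A\|$. Asymptotic methods
\cite{wasow} treat a fixed system with a large parameter and need hypotheses on
its turning points. Levin \cite{levin} observed that an equation with large
coefficients can have slowly varying solutions which are found by linear
algebra. The closest work to ours is the solver of Hu and Bremer \cite{hb},
which builds on this idea and represents solutions by phase functions. In
experiments its cost does not depend on the size of the eigenvalues of $A$. It
works on intervals where these are distinct, and its accuracy deteriorates as
the rank grows. For the Fisher--Bingham distribution, faster numerical methods
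are given in \cite{ks} and \cite{ct}; the latter is reported to be sensitive to
tuning constants and to the starting point \cite{fgs}. For complex Bingham
distributions, Leake and Vishnoi \cite{lv} compute the MLE by the ellipsoid
method. Their bound is polynomial in the magnitude of the parameters, and so
exponential in their bit length.

In this paper, we answer the question affirmatively in the sense of backward
error. We show that every system has, on each of polynomially many intervals, an
exact fundamental matrix $Ge^{\Phi}$, where $\Phi$ is diagonal and
$\log\|G^{\pm1}\|$ is polynomially bounded (Theorem \ref{normal}). We give a
deterministic polynomial time algorithm which finds such a representation for a
system within $2^{-p}$ of (\ref{ode}) (Theorem \ref{main}). For dissipative
systems and for positive systems this gives the true solution to any specified
accuracy. We then solve both problems of \cite{knnt} in the sense of complexity
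theory (Theorem \ref{fb}).

The main point is that all bounds are polynomial in the rank, as is needed for
models in general dimension. The classical procedure splits a system into blocks
and repeats this in each block. Every splitting creates new turning points, and
$n$ nested subdivisions lead to a bound exponential in $n$. We locate all
turning points at once, as the zeros of one discriminant attached to a harmonic
metric. The exponential decoupling of harmonic bundles goes back to the main
estimate of Simpson \cite{simpson}. Its relation to WKB analysis is developed in
\cite{knps}, \cite{mochizuki}, \cite{ss} for families of fixed rank in which a
parameter tends to infinity. What we add is a comparison of the harmonic metric
with the metric in which the system is given, and a form of the decoupling
estimate which allows arbitrary clusters of eigenvalues and has polynomial
constants. The finiteness theorem for $p$-adic differential equations
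\cite{pulita} suggested that such a count of turning points should exist.

\section{Normal Form of a System of Arbitrary Rank}

We denote by $\|\cdot\|$ the Euclidean norm and the associated operator norm,
and by $D(z,\rho)$ the open disc with center $z$ and radius $\rho$. The letter
$C$ and the symbol $O(\cdot)$ refer to absolute constants. We assume $n\ge2$
throughout; for $n=1$ the problem is a quadrature.

Before stating the general result, we look at a system of rank two.

\begin{example}\rm
Let $A=k^2\begin{pmatrix}-t&1\\-t^2&t\end{pmatrix}$ with $k$ large. A
fundamental matrix is $Ge^\Phi$, where
$$G=\begin{pmatrix}1&1\\t+i/k&t-i/k\end{pmatrix},\qquad \Phi=\diag(ikt,-ikt).$$
The matrix $A(t)$ is nilpotent for every $t$, so its eigenvalues say nothing
about $\Phi$. On the other hand, $X=G\diag(1,2)G^{-1}$ is a polynomial solution
of degree two of the linear equation $X'=[A,X]$, and its eigenvectors are the
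columns of $G$. Our algorithm will search for such an $X$.
\end{example}

Put $\varepsilon=1/(20n^2)$. We call a holomorphic matrix
$\Phi=\diag(\phi_1,\dots,\phi_n)$ on a disc with center $z_0$ {\it steady} if
\begin{equation}\label{steady}
|(\phi_i'-\phi_j')(z)-(\phi_i'-\phi_j')(z_0)|\le
\varepsilon\,|(\phi_i'-\phi_j')(z_0)|
\end{equation}
for all $i,j$ and all $z$ in the disc.

\begin{theorem}\label{normal}
There is an absolute constant $c$ with the following property. Let $n\le m$, and
let $A$ be an $n\times n$ matrix, holomorphic near the closed unit disc, with
$\|A\|\le2^m$ on that disc. Then there is a set $\Sigma\ni0$ of at most $m^c$
points such that, for every $|z_0|\le1/4$, the system $Y'=AY$ has on the disc
$$D\bigl(z_0,\ m^{-c}(\dist(z_0,\Sigma)+2^{-m})\bigr)$$
a fundamental matrix $Ge^\Phi$, where $G$ is holomorphic, $\Phi$ is steady, and
$$\|G\|,\ \|G^{-1}\|,\ \|\Phi'\|\le2^{m^c}.$$
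\end{theorem}

The proof is given in the Appendix. The set $\Sigma$ is defined
transcendentally, and the algorithm never computes it.

We use steadiness through the next lemma. Put
$$\Omega=\{1+ik/n^2\mid k=0,1,\dots,n^2\},\qquad
{\cal C}_\omega=\{a\omega'\mid a\ge0,\ |\omega'-\omega|\le\varepsilon\}.$$

\begin{lemma}\label{direction}
If $\Phi$ is steady, there are $\omega\in\Omega$ and a numbering of the $\phi_i$
such that, for $i<j$, the function $\Re(\phi_i-\phi_j)$ is nonincreasing along
every segment of the disc whose direction lies in ${\cal C}_\omega$.
\end{lemma}
{\it Proof}\/.
Put $d_{ij}=(\phi_i'-\phi_j')(z_0)$. The arguments of the elements of $\Omega$
lie in $[0,\pi/4]$ and differ by at least $1/(2n^2)$. Hence each pair $i,j$
violates $|\Re(\omega d_{ij})|\ge3\varepsilon|\omega d_{ij}|$ for at most one
$\omega$. Take an $\omega$ for which no pair does, and number so that
$\Re(\omega\phi_i'(z_0))$ is nondecreasing in $i$. For
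$|\omega'-\omega|\le\varepsilon$, the number $\omega'(\phi_i'-\phi_j')(z)$ is
within $3\varepsilon|\omega d_{ij}|$ of $\omega d_{ij}$. So its real part is not
positive when $i<j$.
\QED

\section{Algorithm and Its Complexity}

Solutions of (\ref{ode}) can be doubly exponential in $s$. We therefore use
{\it floating point vectors} $2^ev$, where $e$ is an integer written in binary
and $v\in{\bf Q}(i)^n$.

\begin{theorem}\label{main}
Given the problem (\ref{ode}) and a positive integer $p$, a deterministic
algorithm computes the following in $(s+p)^{O(1)}$ bit operations.
\begin{enumerate}
\item A partition of $[0,1]$ into intervals with rational endpoints and, on each
of them, polynomial matrices $G$ and $\Phi$ over ${\bf Q}(i)$ such that $\Phi$
is diagonal, $G(t)$ is invertible, and $\tilde Y=Ge^\Phi$ satisfies
$\|\tilde Y'\tilde Y^{-1}-A\|\le2^{-p}$ on the interval.
\item A floating point vector which is exactly $\tilde F(1)$, where
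$\tilde F'=\tilde A\tilde F$ and $\tilde F(0)=F_0$, for some piecewise
continuous $\tilde A$ with $\|\tilde A-A\|\le2^{-p}$ on $[0,1]$.
\end{enumerate}
\end{theorem}

We freely use that linear algebra over ${\bf Q}(i)$, approximation of the roots
of a univariate polynomial, and comparison of real algebraic numbers take
polynomial time (see, e.g., \cite{bpr}, \cite{gls}). The algorithm has a working
precision $P=p+s^{O(1)}$. In this section, a quantity is {\it bounded} if it is
at most $2^{s^{O(1)}}$ and {\it small} if it is at most $2^{s^{O(1)}-P}$. The
exponents in these definitions do not depend on $P$, which is chosen last.

We denote by $|I|$ and $t_I$ the length and the midpoint of a dyadic interval
$I\subset[0,1]$. For a finite set $\Sigma\subset{\bf C}$ and $a\ge2$, $b\ge0$,
we have
\begin{equation}\label{count}
\#\{I\mid a|I|>\dist(t_I,\Sigma)+2^{-b}\}=O\bigl(a(b+\log a)\,\#\Sigma\bigr).
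\end{equation}
Indeed, $O(b+\log a)$ lengths occur, and each point of $\Sigma$ accounts for
$O(a)$ intervals of each length.

\begin{lemma}\label{poles}
In polynomial time, by $s^{O(1)}$ bisections, we can partition $[0,1]$ into
dyadic intervals $J$ such that $1/q$ is bounded on the closure of $D(t_J,4|J|)$.
\end{lemma}
{\it Proof}\/.
The minimum of $|q|^2$ on $[0,1]$ is a nonzero root of an integer polynomial of
size $s^{O(1)}$, so its inverse is bounded. Hence the zeros of $q$ are at
distance at least $2^{-b}$ from $[0,1]$, with $b=s^{O(1)}$. Let $\Sigma$ consist
of approximations of the zeros within $2^{-b}/8$, and bisect until
$8|J|\le\dist(t_J,\Sigma)$. The number of steps is estimated by (\ref{count}).
The discs stay at distance at least $2^{-b}/4$ from the zeros, and the leading
coefficient of $q$ has modulus at least one.
\QED

Put $\kappa=16/\varepsilon$ and $D_I=D(t_I,2\kappa|I|)$. Given an integer $B$,
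we call $I$ {\it good} if there is a fundamental matrix $Ge^\Phi$ on $D_I$ with
$\Phi$ steady and
$$\|G^{\pm1}\|,\ \|\Phi'\|,\ \|Q\|,\ |q|^{\pm1}\le2^B\quad\mbox{on }D_I .$$
Apply Theorem \ref{normal}, after rescaling, to each disc $D(t_J,4|J|)$ with
$m=s^{O(1)}$, and apply (\ref{count}) to the resulting set $\Sigma$ and the
intervals $I\subset J$. We see that, for a suitable $B=s^{O(1)}$ which we now
fix, {\it all but $s^{O(1)}$ dyadic intervals are good}.

The following lemma finds a matrix with simple spectrum in a linear space of
Hermitian matrices. A {\it gap} is the difference of two consecutive
eigenvalues, listed with multiplicity.

\begin{lemma}\label{split}
Let $M\ge1$ be an integer, and put $\gamma=1/(n^2M)$ and
$\eta_j=(\gamma^2/(64n))^j$. Let $H_1,\dots,H_{n^2}$ be Hermitian matrices over
${\bf Q}(i)$ of norm at most $2$. Suppose that there are orthogonal projections
$E_1,\dots,E_n$ of rank one with sum $1$, each of which is a real combination of
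the $H_k$ with coefficients of $\ell^1$-norm at most $M$. Then we can compute in
polynomial time rational numbers $\xi_k$ with $\sum|\xi_k|\le1$ such that all
gaps of $\sum\xi_kH_k$ are at least $\eta_{n-1}$.
\end{lemma}
{\it Proof}\/.
Put $a_j=\gamma\eta_j/32$. Suppose that $H$ has at least $j$ gaps $\ge\eta_j$,
where $j<n-1$. We claim that one of the matrices $H$ and $H+a_jH_k$ has at least
$j+1$ gaps $\ge\eta_{j+1}$. Starting from $H=0$ and testing these candidates
proves the lemma.

Assume that $H$ itself fails. Then its eigenvalues form $j+1$ groups of diameter
at most $n\eta_{j+1}$, separated by at least $\eta_j$. Let $H^0$ be obtained
from $H$ by collapsing each group to one of its members, and let $V$ be an
eigenspace of $H^0$ of dimension at least two. The compression of some $E_l$ to
$V$ has trace at least $2/n$, and it has rank one. The difference between the
extreme eigenvalues is a seminorm, so this difference is at least $2/(nM)$ for
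the compression of some $H_k$. That compression has a gap $\ge2\gamma$.

Write $H^0+a_jH_k$ in blocks with respect to $V\oplus V^\perp$. Deleting
off-diagonal blocks of norm $e$ from a Hermitian matrix moves its ordered
eigenvalues by at most $e^2/\eta$, where $\eta$ is the distance between the
spectra of the diagonal blocks \cite{lili}. Here this is at most
$4a_j^2/(\eta_j-4a_j)\le a_j\gamma/4$. Thus $H+a_jH_k$ has, inside the group of
$V$, a gap of at least
$2a_j\gamma-a_j\gamma/2-2n\eta_{j+1}=a_j\gamma/2\ge\eta_{j+1}$.
The $j$ old gaps remain at least $\eta_j-4a_j\ge\eta_{j+1}$.
\QED

A slowly varying solution of $X'=[A,X]$ need not be Hermitian anywhere on $I$.
We impose this condition at a complex point, which is joined to $I$ by a chain
of shrinking discs. For a dyadic interval $I$ and $\omega\in\Omega$, put
$L=\kappa(B+2\kappa)$, $z_*=t_I-\kappa|I|\omega$ and
$$\sigma_l=(1-1/\kappa)^l|I|,\qquad z_l=z_*+\kappa\sigma_l\omega,\qquad
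\tau_l=\frac{t-z_l}{4\sigma_l}\qquad(0\le l\le L).$$
Then $z_0=t_I$, the interval $I$ lies in $|\tau_0|\le1/2$, and $z_{l+1}$ lies in
$|\tau_l|\le1/2$. The disc $|\tau_l|<4$ is contained in
$D_I\cap(z_*+{\cal C}_\omega)$.

Put $N=P+B+\lceil\log_2(1/\sigma_L)\rceil$. Let ${\cal V}$ be the real vector
space of tuples $X=(X_0,\dots,X_L)$ of $n\times n$ polynomial matrices of degree
at most $N$ such that $X_L(z_L)$ is Hermitian. We denote by $\|\cdot\|_l$ the
$\ell^2$-norm of all the coefficients of a polynomial matrix written in the
variable $\tau_l$. We define a positive definite quadratic form on ${\cal V}$ by
\begin{align*}
{\cal E}(X)={}&\sum_{l\le L}\Bigl(\|X_l\|_l^2+4^P\|qX_l'-[Q,X_l]\|_l^2\Bigr)\\
&+4^P\sum_{l<L}\|X_l(z_{l+1})-X_{l+1}(z_{l+1})\|_l^2,
\end{align*}
where $'$ means $d/dt$. The integer $M=2^{s^{O(1)}}$ used below is fixed in the
proof of Lemma \ref{accept}. We write $\disc$ for the discriminant of the
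characteristic polynomial.

\begin{algorithm}\label{alg}\rm
Start with $I=[0,1]$. For each $\omega\in\Omega$, do steps 1--3.
\begin{enumerate}
\item Compute the ${\cal E}$-orthogonal complement of $\{X\mid X_L(z_L)=0\}$ in
${\cal V}$, and an ${\cal E}$-orthogonal basis $X^{(1)},\dots,X^{(n^2)}$ of it
with $1\le{\cal E}(X^{(k)})<4$.
\item Run the procedure of Lemma \ref{split} on $H_k=X^{(k)}_L(z_L)$. If it
fails, go to the next $\omega$. Otherwise put $X=\sum\xi_kX^{(k)}$.
\item If $|\disc X_0(t_I)|\ge\eta_{n-1}^{n^2}/2$, accept $I$ with the polynomial
$X_0$.
\item If $I$ is accepted for no $\omega$, treat its two halves in the same way.
\end{enumerate}
\end{algorithm}

We always have ${\cal E}(X)\le4$ in step 2. Hence $\|X_l\|\le3$ and
$qX_l'-[Q,X_l]$ is small on $|\tau_l|\le1/2$, and the jumps at the points
$z_{l+1}$ are small. We also note the identity
\begin{equation}\label{trace}
(\tr X_l^k)'=k\tr\bigl(X_l^{k-1}(X_l'-[A,X_l])\bigr).
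\end{equation}

\begin{lemma}\label{accept}
Every good interval is accepted when it is tested.
\end{lemma}
{\it Proof}\/.
Take $Ge^\Phi$ on $D_I$, and take $\omega$ and the numbering from Lemma
\ref{direction}. We may assume $\Phi(z_L)=0$. For $i<j$ and
$z\in D_I\cap(z_*+{\cal C}_\omega)$, the choice of $L$ gives
$$\Re(\phi_i-\phi_j)(z)\le\Re(\phi_i-\phi_j)(z_*)\le2^{B+1}|z_L-z_*|\le1 .$$
Write $G(z_L)=UR$ with $U$ unitary and $R$ upper triangular, and put
$$E_k(z)=Ge^\Phi R^{-1}e_ke_k^TRe^{-\Phi}G^{-1}.$$
These matrices solve $X'=[A,X]$. Their values $Ue_ke_k^TU^*$ at $z_L$ are
orthogonal projections of rank one with sum $1$. Since $R^{-1}e_ke_k^TR$ is
upper triangular, we have $\|E_k\|\le M_0:=3n2^{4B}$ on each disc $|\tau_l|<4$.

Replace $E_k$ on each disc by its Taylor polynomial of degree $N$. On
$|\tau_l|\le1$, the error and its $\tau_l$-derivative are at most $2^{-N}M_0$.
By the choice of $N$, we get an element of ${\cal V}$ with
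${\cal E}=O(nLM_0^2)$ and with the value $E_k(z_L)$ at $z_L$. Its projection to
the space of step 1 has the same value. So the hypothesis of Lemma \ref{split}
holds with $M=Cn^2LM_0$, and step 2 gives
$\disc X_L(z_L)\ge\eta_{n-1}^{n^2}$. Since $1/q$ is bounded on $D_I$,
integration of (\ref{trace}) along the chain shows that
$\disc X_0(t_I)-\disc X_L(z_L)$ is small. As $\eta_{n-1}^{-n^2}$ is bounded,
step 3 accepts.
\QED

{\it Proof of Theorem \ref{main}}\/.
Only intervals which are not good are bisected. Hence Algorithm \ref{alg} tests
$s^{O(1)}$ intervals, each of length at least $2^{-s^{O(1)}}$, and it stops in
polynomial time.

Let $I$ be accepted with $X_0$. By Lemma \ref{poles}, $X_0'-[A,X_0]$ is small on
$I$. By step 3, the inverses of the differences of the eigenvalues of $X_0(t_I)$
are bounded. Compute approximations $\zeta_j\in{\bf Q}(i)$ of these eigenvalues
within $2^{-P}$. By (\ref{trace}), the eigenvalues of $X_0(t)$ differ from the
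$\zeta_j$ by small amounts for all $t\in I$. Therefore the polynomial matrices
$$\Pi_j=\prod_{k\ne j}\frac{X_0-\zeta_k}{\zeta_j-\zeta_k}$$
are bounded on $I$, and they differ by small amounts from the spectral
projections of $X_0(t)$, which have rank one. By the Leibniz rule,
$\Pi_j'-[A,\Pi_j]$ is small. In particular $\Pi_j'$ is bounded.

At each point, some diagonal entry of $\Pi_j$ has modulus at least $1/(2n)$. Cut
$I$ at close rational approximations of the real roots of those polynomials
$|(\Pi_j)_{kk}|^2-1/(3n)^2$ which are not constant. On each piece and for each
$j$, choose $k=k(j)$ which maximizes $|(\Pi_j)_{kk}|$ at the midpoint. Then
$|(\Pi_j)_{kk}|\ge1/(4n)$ on the piece. Put
$$g_j=\Pi_je_k,\qquad\lambda_j=(\Pi_jA)_{kk}/(\Pi_j)_{kk},\qquad
G=(g_1,\dots,g_n).$$
The matrix with rows $e_k^T\Pi_j/(\Pi_j)_{kk}$ is a bounded left inverse of $G$
up to a small error, so $G^{-1}$ is bounded. We have
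$$g_j'+\lambda_jg_j-Ag_j=(\Pi_j'-[A,\Pi_j])e_k+(\lambda_j\Pi_j-\Pi_jA)e_k .$$
The last term would vanish if $\Pi_j$ had rank exactly one, so both terms are
small. Each $\lambda_j$ is a rational function of size $(s+P)^{O(1)}$ whose
denominator has no zero on the piece. We subdivide the piece by Lemma
\ref{poles}, applied to the product of these denominators, and replace
$\lambda_j$ by Taylor polynomials $\phi_j'$ with error at most $2^{-P}$. Now
$\tilde Y'\tilde Y^{-1}-A=(G'+G\Phi'-AG)G^{-1}$ is small, and a suitable choice
of $P=p+s^{O(1)}$ proves 1.

To prove 2, use 1 with $p+1$, and multiply $F_0$ successively by the matrices
$G(b)e^{\Phi(b)-\Phi(a)}G(a)^{-1}$ of the intervals $[a,b]$. The factor
$G(a)^{-1}$ is applied exactly. The exponentials are computed in floating point,
and the resulting vector is rounded relative to its largest entry before $G(b)$
is applied. In polynomial time we can thus make the computed vector equal to
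$(1+E)$ times the exact product, where $E$ is a matrix with
$$\|E\|\le2^{-p}(b-a)/\bigl(C(1+\max\|A\|)\bigr).$$
The computed vector is the exact result for the fundamental matrix
$(1+\frac{t-a}{b-a}E)\tilde Y(t)$. The coefficient matrix of the latter differs
from $\tilde Y'\tilde Y^{-1}$ by at most $2^{-p-1}$.
\QED

\section{Error Estimation for the Solution}

Theorem \ref{main} gives the true solution in polynomial time whenever the
problem tolerates perturbations of size $2^{-(s+p)^{O(1)}}$. We give two classes
for which this holds.

\begin{corollary}\label{forward}
\begin{enumerate}
\item If $A+A^*$ is negative semidefinite on $[0,1]$, then $F(1)$ can be
computed with error $2^{-p}\|F_0\|$ in time $(s+p)^{O(1)}$.
\item Suppose that $A$ is real with nonnegative off-diagonal entries, that $F$
is positive, and that $\max_iF_i\le2^b\min_iF_i$ on $[0,1]$ for a given integer
$b$. Then every entry of $F(1)$ can be computed with relative error $2^{-p}$ in
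time $(s+p+b)^{O(1)}$.
\end{enumerate}
\end{corollary}
{\it Proof}\/.
Let $Y(t,u)$ be the transition matrix of (\ref{ode}). Suppose that
$\|Y(t,u)\|\le Kw(t)/w(u)$ for $u\le t$, with a positive continuous function
$w$. If $\|\tilde A-A\|\le\delta$, then variation of constants and Gronwall's
inequality give
$$\|\tilde F(1)-F(1)\|\le K(e^{K\delta}-1)\|F_0\|\,w(1)/w(0).$$
In case 1 we take $K=w=1$. In case 2 the matrix $Y(t,u)$ is nonnegative, so
$Y_{ij}(t,u)\le F_i(t)/F_j(u)$. We take $w=\|F\|$ and $K=n^{3/2}2^b$.
\QED

Case 1 contains the Schr\"odinger equation for any $n$-level Hamiltonian which
is rational in time. The cost is polynomial in $n$ and in the logarithm of the
norm of the Hamiltonian, whatever crossings of levels occur.

\section{Normalizing Constant and MLE of the Fisher--Bingham Distribution}

For a real symmetric matrix $x$ and a vector $y$ of size $d+1$, put
$$g(u)=u^Txu+y^Tu,\qquad Z(x,y,r)=\int_{S^d(r)}e^{g(u)}|du| ,$$
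where $S^d(r)$ is the sphere of radius $r$. Let $S_d$ be the area of $S^d(1)$.
For data on $S^d(1)$, let $\ell(x,y)$ be the sample mean of $g$ minus
$\log(Z(x,y,1)/S_d)$. This is the log-likelihood per observation, normalized by
$\ell(0,0)=0$. If the data lie in an affine hyperplane $a^Tu=b$, then the
exponents $-k(a^Tu-b)^2$ with $k\to\infty$ show that no MLE exists.

\begin{theorem}\label{fb}
The following can be done deterministically in time polynomial in $p$ and the
bit length of the input. The dimension $d$ is part of the input.
\begin{enumerate}
\item Given rational $x$ and $y$, compute $\log Z(x,y,1)$ with error $2^{-p}$.
\item Given rational data on $S^d(1)$ which do not lie in an affine hyperplane,
compute $(x,y)$ with $\ell(x,y)\ge\max\ell-2^{-p}$.
\end{enumerate}
\end{theorem}
{\it Proof}\/.
A maximal $\rho$-separated subset of $S^d(1)$ has at most $(3/\rho)^{d+1}$
points for $\rho\le1$. Hence a cap of chordal radius $\rho$ has area at least
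$(\rho/3)^{d+1}S_d$. We use this in both parts.

1. The function $\log Z$ is invariant under orthogonal changes of coordinates,
and a perturbation $(\delta x,\delta y)$ changes it by at most
$\|\delta x\|+\|\delta y\|$. After an approximate diagonalization, for instance
by Jacobi's method, and changes of signs, we may therefore assume that
$x=\diag(x_i)$ and $y_i\ge2^{-p}/(Cd)$. Put $a_i=\partial Z/\partial y_i$ and
$b_i=\partial^2Z/\partial y_i^2$, so that $r^2Z=\sum b_i$. The radial system of
\cite[Theorem 3]{knnt} is
\begin{align*}
r\,\partial_ra_i&=(2x_ir^2+1)a_i+y_i\sum_kb_k,\\
r\,\partial_rb_i&=y_ir^2a_i+(2x_ir^2+1)b_i+\sum_kb_k .
\end{align*}
Its off-diagonal entries are nonnegative.

Let $K\ge1$ be an integer bound for $2\|x\|+\|y\|$, and let $0<r\le1$. The
symmetry $u_i\mapsto-u_i$ gives $a_i=\int u_i\tanh(y_iu_i)e^g|du|$. Hence
\begin{equation}\label{ab}
b_i\tanh y_i\le b_i\,r^{-1}\tanh(y_ir)\le a_i\le y_ib_i .
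\end{equation}
The function $v\mapsto g(rv)$ is $K$-Lipschitz on $S^d(1)$. Within distance
$\rho=1/K$ of its maximum point there is a point with $|v_i|\ge\rho/2$. On the
cap of radius $\rho/4$ around that point, $|v_i|\ge\rho/4$ and the function is
within $2$ of its maximum. Thus
$$e^{-2}(\rho/4)^2(\rho/12)^{d+1}\le b_i/(r^2Z)\le1 .$$
Together with (\ref{ab}), this bounds the logarithms of the ratios of all the
$a_i$ and $b_i$ by a polynomial in $p$ and the input length.

At $r_0=2^{-p}/(CK)$, the numbers $b_i$ and $a_i/y_i$ equal
$S_dr_0^{d+2}/(d+1)$ up to a relative error $O(Kr_0)$. Since the transition
matrix is nonnegative, entrywise relative errors of the initial value are not
magnified. We take out the factor $S_d$ and apply Corollary \ref{forward} on
$[r_0,1]$.

2. Let $u_*$ maximize $g$ on $S^d(1)$. There is a multiplier $\lambda$ with
$2xu_*+y=2\lambda u_*$. Put $W=\lambda-x$. On the sphere we have
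$g(u_*)-g(u)=(u-u_*)^TW(u-u_*)$. The directions of the vectors $u-u_*$ are dense
in projective space, so $W$ is positive semidefinite. The parameter
$(-W,2Wu_*)$ defines the same distribution as $(x,y)$.

Let $w=\tr W$, and let $\sigma>0$ be the least eigenvalue of the sample
covariance matrix. Since this matrix is rational, $\log(1/\sigma)$ is
polynomially bounded. The sample mean of $g$ is at most $g(u_*)-\sigma w$. The
function $g$ is $4w$-Lipschitz on the sphere, so the cap of radius $1/(4w+1)$
around $u_*$ gives
$$\ell(x,y)\le-\sigma w+1+(d+1)\log(12w+3).$$
Thus $\ell\ge0$ forces $w\le(Cd/\sigma)^2$. Hence the maximum of $\ell$ is
attained in a known ball whose radius has polynomially many bits. The function
$\ell$ is concave, and we can evaluate it to any precision by 1. The ellipsoid
method maximizes such a function over a ball, with error $2^{-p}$, in polynomial
time \cite[Theorem 4.3.13]{gls}.
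\QED

The last step follows the scheme of \cite{lv}, and it needs no starting point.
The radius of the ball may be exponentially large, which is harmless because
the cost in 1 depends only on the bit length of the parameters.

\section{Conclusion and Open Problems}

We have shown that a Pfaffian system can be integrated along a segment, with
exponentially small backward error, in time polynomial in its size, including
its rank. For the Fisher--Bingham distribution this gives the normalizing
constant and the MLE in polynomial time. Three problems remain.
\begin{enumerate}
\item The exponents in our estimates are large, and we have not implemented
Algorithm \ref{alg}. The true order of $\#\Sigma$ in Theorem \ref{normal} is not
known.
\item Some hypothesis is needed to pass from backward to forward error. For
$A=\diag(0,k)$ and $F_0=(1,0)^T$, a perturbation of size $2^{-p}$ can change
$F(1)$ by about $2^{-p}e^k/k$. It would be useful to know which other models
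have a positive Pfaffian system.
\item Theorem \ref{normal} concerns one variable. We do not know whether an
integrable connection in many variables has a similar normal form away from a
hypersurface of polynomially bounded degree.
\end{enumerate}

\appendix
\section{Proof of Theorem \ref{normal}}

The notation of this appendix is independent of Sections 3--5. We write
$\partial=\partial/\partial z$, $\db=\partial/\partial\bar z$ and
$D_\rho=D(0,\rho)$. Integrals over discs are taken with respect to area.

\subsection{The harmonic metric}

Consider the flat connection $\nabla'=\partial-A$, $\nabla''=\db$ on the trivial
bundle of rank $n$. For a Hermitian metric $\langle u,v\rangle=u^*hv$, we denote
adjoints by $\dagger$. We denote by $|\cdot|$ the $h$-norm of vectors and the
corresponding Hilbert--Schmidt norm of linear maps. Put
$$\theta=\tfrac12(A+h^{-1}\partial h),\qquad D'=\nabla'+\theta,\qquad
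D''=\nabla''+\theta^\dagger .$$
Then $(D',D'')$ is a metric connection. All these operators act on endomorphisms
by commutators. The metric is {\it harmonic} if $D''\theta=0$, that is,
\begin{equation}\label{harm}
\db\theta=[\theta,\theta^\dagger].
\end{equation}
For a fundamental matrix $Y$, this says that $Y^*hY$ is a harmonic map into the
space of positive Hermitian matrices. That space is complete, simply connected
and of nonpositive curvature. So the Dirichlet problem with smooth boundary
values has a solution which is smooth up to the boundary \cite{hamilton},
\cite{donaldson}. {\it We fix the harmonic metric with $h=1$ on $|z|=1$.}

Flatness and (\ref{harm}) give $[D'',D']=[\theta,\theta^\dagger]$. For any
metric connection with curvature $R=[D'',D']$, a section with $D''u=0$ satisfies
\begin{equation}\label{bochner}
\partial\db|u|^2=|D'u|^2+\langle u,Ru\rangle .
\end{equation}
In particular,
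$\partial\db|\theta|^2=|D'\theta|^2+|[\theta,\theta^\dagger]|^2\ge0$.

\begin{lemma}\label{metric}
On the unit disc, $\|h^{\pm1}\|\le e^{O(m^2)}$ and $|\theta|\le e^{O(m)}$.
\end{lemma}
{\it Proof}\/.
Let $u$ be a nonvanishing section with $\db u=0$, and put
$v=\nabla'u+2\theta u$. Then $\partial|u|^2=\langle u,v\rangle$, and
(\ref{harm}) gives
$\partial\db|u|^2=|v|^2+2|\theta^\dagger u|^2-2|\theta u|^2$. Let $a$ and $b$ be
the components of $\nabla'u$ and $\theta u$ orthogonal to $u$. The components of
$\theta u$ and $\theta^\dagger u$ along $u$ have equal length. Therefore
\begin{equation}\label{key}
|u|^2\,\partial\db\log|u|^2\ge|a+2b|^2-2|b|^2=2|a+b|^2-|a|^2\ge-|a|^2 .
\end{equation}
This also holds on exterior powers, since their induced metrics are harmonic.

Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $h$, and put
$\psi_k=\log(h_1\cdots h_k)$ and $K=n2^m$. The trace of (\ref{harm}) shows that
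$\psi_n$ is harmonic, so $\psi_0=\psi_n=0$. Fix an interior point $z_1$ and
$0<k<n$. Let $u$ be the constant section given by the exterior product of the
first $k$ eigenvectors of $h(z_1)$, chosen orthonormal for the Euclidean metric.
Then $\log|u|^2\le\psi_k$, with equality at $z_1$. At $z_1$, the two metrics
define the same orthogonal complement of $u$, and the eigenvalues of
$\wedge^kh$ on it are at most $|u|^2h_{k+1}/h_k$. Since $\|\nabla'u\|\le K$,
(\ref{key}) yields
\begin{equation}\label{touch}
\partial\db\log|u|^2\ge-K^2h_{k+1}/h_k\quad\mbox{at }z_1 .
\end{equation}

Maximize $\psi_k(z)-k(n-k)\log K+2|z|^2$ over $0\le k\le n$ and $|z|\le1$.
Suppose that the maximum occurs with $0<k<n$ at an interior point $z_1$.
Comparison with $k\pm1$ gives $h_k/h_{k+1}\ge K^2$ there. Then
$\log|u|^2+2|z|^2$ has a local maximum at $z_1$ and, by (\ref{touch}), a
positive Laplacian. This is impossible. Hence $\psi_k\le k(n-k)\log K+2$. The
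first bound follows from $h_1=e^{\psi_1}$ and $h_n^{-1}=e^{\psi_{n-1}}$.

In the same way, (\ref{touch}) shows that $\psi_k+2K^2|z|^2$ has no interior
maximum. So $\|h^{\pm1}\|\le\exp(2K^2(1-|z|^2))$. On the boundary this implies
$\|\partial h\|\le2K^2$, and so $|\theta|\le2\sqrt nK^2$. The same bound holds
inside, because $|\theta|^2$ is subharmonic.
\QED

\subsection{The exceptional set}

By (\ref{harm}), the functions $\tr\theta^k$ are holomorphic. Hence so are the
coefficients of $\chi(z,\zeta)=\det(\zeta-\theta(z))$. Its discriminant may
vanish identically, so we shift $\chi$ by a constant $\alpha$. The discriminant
of $\chi(0,\cdot)+\alpha$ is a polynomial in $\alpha$ with leading coefficient
$\pm n^n$. We can therefore choose $|\alpha|=1$ such that the discriminant
$\Delta(z)$ of $\chi(z,\cdot)+\alpha$ satisfies $|\Delta(0)|\ge1$. Let
$\mu_1,\dots,\mu_n$ be the roots of $\chi+\alpha$. Every eigenvalue of $\theta$
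is within distance $1$ of some $\mu_i$, and conversely. In particular,
$|\mu_i|\le e^{O(m)}$ and $|\Delta|\le e^{O(m^3)}$.

Let $\Sigma$ consist of $0$ and the zeros of $\Delta$ in $D_{3/4}$. By Jensen's
formula, there are $O(m^3)$ such zeros, counted with multiplicity. By Harnack's
inequality, the quotient of $\Delta$ by the Blaschke product of these zeros has
modulus at least $e^{-O(m^3)}$ on $D_{1/2}$.

Fix $|z_0|\le1/4$ and put $\delta=\dist(z_0,\Sigma)\le1/4$. If $\delta<2^{-m}$,
the theorem holds on $D(z_0,2^{-m})$ with $\Phi=0$ and $G(z_0)=1$. So assume
$\delta\ge2^{-m}$. On $D(z_0,\delta/2)$ we then have $|\Delta|\ge e^{-O(m^4)}$.
The $\mu_i$ are holomorphic there, and the harmonic functions
$\log|\mu_i-\mu_j|$ are $O(m^4)$. Hence the logarithmic derivative of
$\mu_i-\mu_j$ is $O(m^4/\delta)$ on $D(z_0,\delta/4)$. On the disc with center
$z_0$ and radius $\rho_0=\delta/(Cm^6)$ we obtain
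\begin{equation}\label{mu}
|(\mu_i-\mu_j)(z)-(\mu_i-\mu_j)(z_0)|\le\varepsilon|(\mu_i-\mu_j)(z_0)| .
\end{equation}

{\it We rescale this disc to the unit disc}, with $z_0=0$. This multiplies $A$,
$\theta$ and the $\mu_i$ by $\rho_0\le1$. It preserves (\ref{harm}), (\ref{mu}),
the bounds of Lemma \ref{metric}, and the closeness of the eigenvalues to the
$\mu_i$. It remains to construct $G$ and $\Phi$ on a disc $D_\rho$ with
$\rho\ge m^{-O(1)}$.

\subsection{Decoupling of clusters}

Let $T\ge m^C$ be a parameter. Join $i$ and $j$ if $|\mu_i(0)-\mu_j(0)|\le2T$,
and call the connected components $S$ of this graph {\it clusters}. For each
cluster, choose one $i\in S$ and put $c_S=\mu_i$. We assign an eigenvalue of
$\theta$ to $S$ if it is within distance $1$ of some $\mu_j$ with $j\in S$. By
(\ref{mu}), at every point, eigenvalues of different clusters are at least $T$
apart, and those of $S$ are within $3nT$ of $c_S$.

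Let $\pi_S$ be the spectral projection of $\theta$ for $S$. It is smooth and
$D''\pi_S=0$. So its image $V_S$ is a $\theta$-invariant subbundle, holomorphic
for $D''$. We integrate the resolvent over the boundary of the
$\frac12$-neighborhood of the eigenvalues of $S$, and we bound it by
$|\zeta-\theta|^{n-1}/|\chi(z,\zeta)|$ in operator norm. This gives
$|\pi_S|\le e^{O(m^2)}$.

Let $p_S$ be the $h$-orthogonal projection onto $V_S$, and put
$$f_S=(\theta-c_S)|_{V_S},\qquad\beta_S=D'p_S,\qquad
\gamma_S=p_S\theta(1-p_S),\qquad e_S=|\beta_S|^2+|\gamma_S|^2 .$$
Since $V_S$ is holomorphic, $\beta_S=(1-p_S)\beta_Sp_S$ is its second
fundamental form. Since it is invariant, $[\theta,p_S]=-\gamma_S$. Thus
\begin{equation}\label{nablap}
\nabla'p_S=\beta_S+\gamma_S,\qquad
\nabla''p_S=\beta_S^\dagger-\gamma_S^\dagger,\qquad
|\nabla'p_S|^2=|\nabla''p_S|^2=e_S .
\end{equation}
Comparing (\ref{bochner}) for the whole bundle and for $V_S$, we find that the
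curvature of the induced connection on $V_S$ is
\begin{equation}\label{curv}
R_S=[f_S,f_S^\dagger]+\beta_S^\dagger\beta_S+\gamma_S\gamma_S^\dagger .
\end{equation}

We call a quantity {\it moderate} if it is at most $\exp(m^{O(1)})$, and
{\it negligible} if it is at most $\exp(m^{O(1)}-T/(Cm^5))$. The constants do
not depend on $T$. At the end we take for $T$ a sufficiently large fixed power
of $m$. By Lemma \ref{metric}, these notions are the same for $h$ and for the
Euclidean metric.

\begin{lemma}\label{decouple}
The maps $p_S-\pi_S$ are negligible on $D_{1/4}$, and $\int_{D_{1/8}}e_S$ is
negligible. Moreover, $\int_{D_{1/T}}|f_S|^2=O(m^9)$.
\end{lemma}
{\it Proof}\/.
Integration against a cutoff function gives the following fact. If
$0\le\psi\le M$ and $\partial\db\psi\ge0$ on $D(z,2\rho)$, then
\begin{equation}\label{cut}
\int_{D(z,\rho)}\partial\db\psi\le CM .
\end{equation}

{\it A subharmonic function}\/.
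Let $\Gamma$ be the Gram matrix of the union of orthonormal bases of the $V_S$,
and put $w=-\log\det\Gamma$. We have $\tr\Gamma=n$ and
$\Gamma\ge(\sum|\pi_S|^2)^{-1}$, so $0\le w\le O(m^3)$. Take local
$D''$-holomorphic frames of the $V_S$. Then $\det\Gamma$ is the Gram determinant
of their union divided by the product of their Gram determinants. The operator
$\partial\db$ applied to the logarithm of such a determinant gives the trace of
the curvature. Hence (\ref{curv}) implies
$$\partial\db w=\sum_Se_S .$$
We also have $w=\sum(x-\log(1+x))$, where $x$ runs over the eigenvalues of
$\Gamma-1$. So $w$ is comparable to $|\Gamma-1|^2$ when one of them is less than
a suitable absolute constant. In all cases $w\le O(m^3)|\Gamma-1|^2$.

{\it The departure from normality}\/.
By (\ref{curv}),
$$\langle f_S,[R_S,f_S]\rangle=\tr(R_S[f_S,f_S^\dagger])
\ge|[f_S,f_S^\dagger]|^2-e_S|f_S|^2 .$$
Since $f_S$ is a holomorphic section of ${\rm End}\,V_S$, (\ref{bochner}) gives
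$$\partial\db\bigl(w+\log(1+|f_S|^2)\bigr)\ge
k_S:=\frac{|[f_S,f_S^\dagger]|^2}{1+|f_S|^2}.$$
Hence $\int_{D_{1/2}}k_S=O(m^3)$ by (\ref{cut}). Let $\nu_S$ be the squared norm
of the strictly triangular part of a Schur form of $f_S$. Then
$|f_S|^2\le\nu_S+9n^3T^2$, and Henrici's inequality \cite{henrici} gives
$\nu_S^2\le n^3|[f_S,f_S^\dagger]|^2$. It follows that
$$\nu_S\le\max(T^2/16,\ 161n^6k_S).$$
This proves the last assertion of the lemma. It also shows that the set
${\cal B}\subset D_{1/2}$ where some $\nu_S$ exceeds $T^2/16$ has area
$O(m^{10}/T^2)$.

{\it Exponential decay}\/.
For $S\ne S'$, the map $U=p_{S'}|_{V_S}:V_S\to V_{S'}$ satisfies
$\theta U-U\theta=-\gamma_{S'}|_{V_S}$. Write this equation in Schur bases at a
point of $D_{1/2}\setminus{\cal B}$. The diagonal parts multiply each entry of
$U$ by a number of modulus at least $T$, and the two triangular parts have norm
at most $T/4$. So $|U|\le2|\gamma_{S'}|/T$. These maps $U$ are the blocks of
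$\Gamma-1$. We conclude that
$$w\le O(m^4)\,T^{-2}\,\partial\db w\quad\mbox{on }D_{1/2}\setminus{\cal B}.$$
Suppose $D(z,2\rho)\subset D_{1/2}$. The value $w(z)$ is at most the mean of $w$
over $D(z,\rho)$. We estimate the contribution of ${\cal B}$ by its area and the
rest by (\ref{cut}). This gives
$$w(z)\le O(m^{10})(T\rho)^{-2}\sup_{D(z,2\rho)}w .$$
For $\rho=Cm^5/T$ the factor is at most $1/2$. Starting in $D_{1/4}$, we can
iterate this $\lfloor1/(8\rho)\rfloor$ times. So $w$ is negligible on $D_{1/4}$.
By (\ref{cut}), so is $\int_{D_{1/8}}e_S$. Finally, $\Gamma-1$ is negligible on
$D_{1/4}$, and hence so is $p_S-\pi_S=\sum_{S'\ne S}p_Sp_{S'}\pi_{S'}$.
\QED

\subsection{Construction of the fundamental matrix}

From now on, holomorphic has its ordinary meaning.

\begin{lemma}\label{holo}
On $D_{1/12}$ there are moderate holomorphic projections $\Pi_S$, with sum $1$
and $\Pi_S\Pi_{S'}=0$ for $S\ne S'$, and a holomorphic matrix $\tilde A$ with
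$\Pi_S'=[\tilde A,\Pi_S]$. The difference $\tilde A-A$ is negligible, and the
$L^2$-norm of $\Pi_S-p_S$ is negligible.
\end{lemma}
{\it Proof}\/.
Number the clusters by distinct integers $1\le j_S\le n$, and put
$\Xi=\sum j_Sp_S$ and $\Xi_0=\sum j_S\pi_S$. By (\ref{nablap}) and Lemma
\ref{decouple}, the functions $\Xi-\Xi_0$, $\nabla'\Xi$ and $\db\Xi$ are
negligible in $L^2(D_{1/8})$. The same is true of the Cauchy transform $W$ of
$\db\Xi$ on this disc, and $\Xi_1=\Xi-W$ is holomorphic. So is
$$\nabla'\Xi_1=\nabla'\Xi-\partial W+[A,W].$$
A holomorphic function equals its average against a smooth radial bump function.
Integrating the term $\partial W$ by parts, we see that on $D_{1/10}$ the matrix
$\Xi_1$ is moderate and $\nabla'\Xi_1$ is negligible.

The characteristic polynomial of $\Xi_0$ is constant, with roots $j_S$. That of
$\Xi_1$ has holomorphic coefficients and differs from it negligibly in
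$L^2(D_{1/10})$, hence uniformly on $D_{1/12}$. By Rouch\'e's theorem, the
circles $|\zeta-j_S|=1/2$ enclose all eigenvalues of $\Xi_1$. On these circles
$|\det(\zeta-\Xi_1)|\ge2^{-n-1}$, so the resolvent is moderate. Let $\Pi_S$ be
the corresponding spectral projections. The contour integral and the resolvent
identity show that $\Pi_S$ is moderate, that $\nabla'\Pi_S$ is negligible, and
that $\Pi_S-\pi_S$ is negligible in $L^2$.

Following Kato \cite{kato}, put $\tilde A=A+\sum_S(\nabla'\Pi_S)\Pi_S$. Applying
$\nabla'$ to the relations $\Pi_S\Pi_{S'}=\delta_{SS'}\Pi_S$ gives
$[\tilde A-A,\Pi_S]=\nabla'\Pi_S$, which is the required equation.
\QED

{\it Proof of Theorem \ref{normal}}\/.
Put $r=1/T$ and $g=|\tilde A-A|+2\sum_S|(\theta-c_S)\Pi_S|$. Since
$|(\theta-c_S)p_S|=|f_S|$, Lemmas \ref{decouple} and \ref{holo} give
$\int_{D_r}g^2\le m^{O(1)}$. The mean over $a\in D_r$ of
$\int_{D_r}g(z)/|z-a|$ is at most $C(\int_{D_r}g^2)^{1/2}$. Fix a point $a$ at
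which this bound holds. Polar coordinates around $a$ show that the line integral
$J(z)=\int_{[a,z]}g\,|d\zeta|$ has mean at most $m^{O(1)}$ over $z\in D_r$.

Let $\tilde Y'=\tilde A\tilde Y$ and $\tilde Y(a)=1$. Then
$\tilde Y\Pi_S(a)=\Pi_S\tilde Y$. Put
$$U(z)=\sum_S\exp\Bigl(-2\int_a^zc_S\Bigr)\tilde Y(z)\Pi_S(a).$$
For a constant vector $v\ne0$ in the image of $\Pi_S(a)$, the holomorphic
section $u=Uv$ lies in the image of $\Pi_S$. It satisfies
$$\partial|u|^2=\langle u,\nabla'u+2\theta u\rangle
=\langle u,(\tilde A-A)u+2(\theta-c_S)\Pi_Su\rangle .$$
So the gradient of $\log|u|$ is at most $g$. Since the $\Pi_S$ are moderate, we
get $\log\|U(z)^{\pm1}\|\le m^{O(1)}+J(z)$. The functions
$\max(0,\log\|U^{\pm1}\|)$ are subharmonic, and therefore $U^{\pm1}$ are
moderate on $D_{r/2}$.

Let $G_0$ be $U$ times a constant matrix whose columns form Euclidean
orthonormal bases of the images of the $\Pi_S(a)$. Then $G_0^{\pm1}$ are
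moderate on $D_{r/2}$, and $G_0'+G_0\Phi'=\tilde AG_0$. Here $\Phi$ is diagonal
and each $\phi_j'$ is one of the functions $2c_S$. By (\ref{mu}), $\Phi$ is
steady. The substitution $Y=G_0Y_1$ turns $Y'=AY$ into
$$Y_1'=(\Phi'+E)Y_1,\qquad E=G_0^{-1}(A-\tilde A)G_0,$$
and $E$ is negligible.

We remove $E$ by the method of Levinson \cite{levinson}. Take $\omega$ and the
numbering from Lemma \ref{direction}, and put $b=r\omega/8$. The rhombus
${\cal R}=(-b+{\cal C}_\omega)\cap(b-{\cal C}_\omega)$ lies in $D_{r/2}$ and
contains $D_{\varepsilon r/8}$. Put $b_{ij}=-b$ for $i<j$ and $b_{ij}=b$ for
$i\ge j$. We consider the equation
$$G_1(z)_{ij}=\delta_{ij}+\int_{b_{ij}}^z
e^{(\phi_i-\phi_j)(z)-(\phi_i-\phi_j)(\zeta)}(EG_1)(\zeta)_{ij}\,d\zeta$$
for a matrix $G_1$ which is continuous on ${\cal R}$ and holomorphic inside. By
Lemma \ref{direction}, the exponential has modulus at most one on the segment of
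integration. So the integral operator has negligible norm, and there is a
solution with $G_1-1$ negligible. It satisfies $G_1'=[\Phi',G_1]+EG_1$.

Hence $G_0G_1e^\Phi$ is a fundamental matrix of $Y'=AY$ on
$D_{\varepsilon r/8}$, and $(G_0G_1)^{\pm1}$ are moderate. Only a bounded number
of conditions of the form $T\ge m^{O(1)}$ have been used, so we may take
$T=m^{O(1)}$. In the original coordinate, $\|\Phi'\|\le e^{O(m)}$ and the radius
of the disc is $\rho_0\varepsilon/(8T)\ge m^{-c}(\delta+2^{-m})$.
\QED

\end{document}
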